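# Short Proofs of Convergence and of the Convergence Rate for Murphy's Multiplier Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short, self-contained proofs are given for the convergence theorem and the convergence rate theorems of Murphy's exponential multiplier algorithm. For a feasible problem with continuous data, one inequality shows that every cluster point of the iterates is optimal. The rate results assume twice continuously differentiable convex data, bounded iterates, and a unique solution at which the binding constraints have independent gradients and positive multipliers. A one-line matrix estimate then gives both Murphy's matrix limit and superlinear convergence of the binding multipliers. An index in the algorithm and the formula for the dual Hessian are corrected.

---

The problem studied here is the nonlinear program (NLP)

$$\text{minimize } f(x) \quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in E^n. \tag{1}$$

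The method of multipliers of Hestenes [8] and Powell [11] corrects its trial multipliers by adding a term to them. Murphy [10] proposed correcting them by a factor instead. His algorithm replaces $g_i(x)$ by $h(rg_i(x))/r$, where $r>0$ and

$$h(y)=\begin{cases} ye^y & \text{if } y\ge -1,\\ -e^{-1} & \text{if } y<-1.\end{cases} \tag{2}$$

His convergence theorem [10, Theorem 2] says that, for continuous data, cluster points of the iterates solve NLP. His rate theorems [10, Theorems 4 and 5] compare the update with a Newton step on a dual function, for smooth convex programs with a nondegenerate solution. These results are proved below as Theorems 1, 2 and 3. Only calculus and linear algebra are used, and no result of [10] is assumed.

Convergence of penalty methods is classically proved by comparing the iterate with a feasible point [5], [3, Chapter 2], and we do the same. Murphy treats feasibility and optimality separately, the first by contradiction. They are also treated separately in the recent analysis of quadratic penalties with growing multiplier bounds [4, Theorems 3.3 and 3.5]. Here a lower bound on $h$ gives both from a single inequality.

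The larger saving is in the rate theory. Murphy relies on an unproved theorem about dual cluster points and on a quoted matrix limit [9, 11], and he argues for superlinear convergence only informally. For quadratic penalties the matrix limit is usually obtained from a matrix inversion identity (see [6]). The rate is obtained by a separate argument, using either second-order sufficient conditions [2, 3] or the dual proximal point method [12]. For other exponential methods see [13]. We obtain the limit and the rate by applying one estimate, Lemma 2, twice.

That estimate is not new in itself. It is the matrix case of the Baillon–Haddad inequality [1], used as Guigues [7, second proof of Proposition 3.1] uses it to prove strong concavity of a dual function. The contribution here is to reduce Murphy's rate theory to it.

We record the properties of $h$ that are needed. Its derivative

$$h'(y)=\max(0,1+y)\,e^y$$

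is continuous, nonnegative and nondecreasing, and is strictly increasing for $y\ge-1$. Thus $h$ is convex and nondecreasing, with $h(0)=0$, $h'(0)=1$ and $h''(0)=2$. Writing $y_+=\max(0,y)$, we also have

$$h(y)\ge y_+^2-1\quad\text{for all } y, \tag{3}$$

because $e^y\ge y$ and $h\ge -e^{-1}$. Vector norms are Euclidean, and $\|\cdot\|$ is the induced matrix norm.

## The Algorithm

The parameters satisfy $0<L_k<U_k$ and

$$r_k\to\infty,\qquad L_k\to0,\qquad U_k\to\infty,\qquad r_kL_k\to\infty,\qquad U_k/r_k\to0. \tag{4}$$

The initial multipliers are positive.

**Step 1:** Choose a point $x_k$, assumed to exist, that minimizes over $E^n$

$$P_k(x)=f(x)+\frac1{r_k}\sum_{i=1}^m\lambda_i^k\,h(r_kg_i(x)). \tag{5}$$

**Step 2:** Put

$$y_i^k=r_kg_i(x_k),\qquad \gamma_i^k=\lambda_i^k\,h'(y_i^k), \tag{6}$$

and let $\lambda_i^{k+1}$ be the point of $[L_{k+1},U_{k+1}]$ nearest to $\gamma_i^k$. Increase $k$ and repeat.

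When $y_i^k<-1$, Murphy's $\gamma_i^k$ is negative rather than zero, which produces the same $\lambda_i^{k+1}$. We index the bounds so that $L_k\le\lambda_i^k\le U_k$, as his proof requires; see the remark below.

**Theorem 1.** Let $f,g_1,\dots,g_m$ be continuous, and let NLP be feasible. Then every cluster point of $(x_k)$ is an optimal solution of NLP.

**Proof:** Let $z$ be any feasible point. Then $P_k(x_k)\le P_k(z)\le f(z)$, so by (3), for $k\ge2$,

$$f(x_k)+r_kL_k\sum_{i=1}^m g_i(x_k)_+^2\;\le\; f(z)+\frac{mU_k}{r_k}. \tag{7}$$

Let $x_k\to\bar x$ along a subsequence. Since $r_kL_k\to\infty$ and $U_k/r_k\to0$, (7) gives $\sum_i g_i(\bar x)_+^2=0$ and $f(\bar x)\le f(z)$. ∎

This is [10, Theorem 2] without its two compactness assumptions. The proof also avoids the last step of [10, (21)], which uses $f(x_k)\ge f(x^*)$ although $x_k$ may be infeasible.

**Remark on the index.** The printed update [10, (20)] puts $\lambda_i^{k+1}$ in $[L_k,U_k]$. If $r_k$ is nondecreasing, or if the intervals are nested and increasing, shifting the index preserves (4), and all our results apply to the printed update. Without some such convention the convergence theorem is false.

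To see this, take $f(x)=\min\{x^2,(x-2)^2-\frac12\}$ and $g_1(x)=x^2-1$, with solution $0$. Let $r_k=k$ for even $k$ and $r_k=e^{8k}$ for odd $k$, and let $U_k=1/L_k=\sqrt{r_k}$. Along odd $k$, (7) with $L_{k-1},U_{k-1}$ in place of $L_k,U_k$ gives $x_k\to0$. Hence eventually $\lambda_1^{k+1}=e^{-4k}$. Then $P_{k+1}(2)\to-\frac12$, so $f(x_{k+1})\to-\frac12$, and $x_{k+1}$ tends to the infeasible point $2$.

## Convergence Rate Results

Throughout this section we assume:

(a) $f,g_1,\dots,g_m$ are convex and twice continuously differentiable.

(b) NLP has a unique optimal solution $x^*$, and $(x_k)$ is bounded.

(c) The constraints binding at $x^*$ are $g_1,\dots,g_p$. Their gradients at $x^*$ are linearly independent, and their Kuhn–Tucker multipliers $\lambda_1^*,\dots,\lambda_p^*$ are positive.

These follow from Murphy's standing assumptions. In place of uniqueness he assumes that one of $f,g_1,\dots,g_p$ is strictly convex. This implies uniqueness, since every solution then minimizes the strictly convex function $f+\sum_{i\le p}\lambda_i^*g_i$.

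From here on the vectors $g,\lambda^k,\gamma^k,y^k$ have only the components $1,\dots,p$. Let $A(x)$ be the $p\times n$ Jacobian of $g$, and put

$$B(x,\lambda)=\nabla^2f(x)+\sum_{i=1}^p\lambda_i\nabla^2g_i(x),\qquad \Lambda(\lambda)=\operatorname{diag}(\lambda_i),$$

$$A_k=A(x_k),\qquad B_k=B(x_k,\gamma^k),\qquad H_k=\operatorname{diag}(h'(y_i^k)).$$

The first lemma uses the usual least-squares formula for multipliers, as in [3, Chapter 2].

**Lemma 1.** We have $x_k\to x^*$, $\lambda^k\to\lambda^*$ and $y^k\to0$. For large $k$, $\lambda^{k+1}=\gamma^k$ and

$$\nabla f(x_k)+A_k^T\gamma^k=0. \tag{8}$$

**Proof:** Theorem 1 and (b) give $x_k\to x^*$. For $i>p$ we then have $r_kg_i(x_k)<-1$ eventually, so $\nabla P_k(x_k)=0$ reduces to (8). By (c),

$$\gamma^k=-(A_kA_k^T)^{-1}A_k\nabla f(x_k)\to\lambda^*>0.$$

The bounds in Step 2 are therefore eventually inactive, and $\lambda^{k+1}=\gamma^k$. Finally $h'(y_i^k)=\lambda_i^{k+1}/\lambda_i^k\to1=h'(0)$, which forces $y_i^k\to0$. ∎

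**Lemma 2.** There is a constant $C$ such that, for every $A$ sufficiently near $A(x^*)$ and every symmetric positive semidefinite $B$ sufficiently near $B(x^*,\lambda^*)$,

$$Bv+A^Tw=0\quad\text{implies}\quad |w|\le C|Av|. \tag{9}$$

**Proof:** For such matrices, (c) provides constants $\sigma,\beta>0$ with $|A^Tw|\ge\sigma|w|$ and $\|B\|\le\beta$. Then

$$\sigma^2|w|^2\le|Bv|^2\le\beta\,v^TBv=-\beta\,w^TAv\le\beta\,|w|\,|Av|,$$

so $C=\beta/\sigma^2$ will do. ∎

Murphy's dual function is

$$\varphi_k(\lambda)=\inf_x\Big\{f(x)+\frac1{r_k}\sum_{i=1}^p\lambda_i\,h(r_kg_i(x))\Big\}. \tag{10}$$

Given a diagonal matrix $D_k$ with positive diagonal, define

$$K_k=B_k+r_kA_k^TD_kA_k,\qquad M_k(D_k)=H_kA_kK_k^{+}A_k^TH_k. \tag{11}$$

Here $K_k^+$ is the Moore–Penrose inverse, which is the ordinary inverse when that exists. We allow singular $K_k$ because strict convexity does not exclude it, contrary to what is stated in [10]; the function $t^4$ has zero second derivative at $0$. The null space of $K_k$ is $\ker B_k\cap\ker A_k$, whatever the choice of $D_k$.

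The matrix $M_k$ of [10, (37)] is (11) with $D_k=\Lambda(\lambda^k)H_k$. Thus part (i) of the next theorem is [10, Theorem 4].

**Theorem 2.** Assume (a)–(c). If $D_k\to D$ and $D$ has positive diagonal, then $r_kM_k(D_k)\to D^{-1}$. In particular:

(i) Murphy's matrix satisfies $r_kM_k\to\Lambda(\lambda^*)^{-1}$.

(ii) If $K_k$ is nonsingular for large $k$, then $\varphi_k$ is twice differentiable at $\lambda^k$ for large $k$, and $r_k\nabla^2\varphi_k(\lambda^k)\to-\frac12\Lambda(\lambda^*)^{-1}$.

**Proof:** Put $N_k=A_kK_k^+A_k^T$. For $u\in E^p$ let $v=K_k^+A_k^Tu$, so that $A_kv=N_ku$. Since $K_k$ is symmetric and $\ker K_k\subseteq\ker A_k$, we have $K_kv=A_k^Tu$, that is,

$$B_kv+A_k^T(r_kD_kN_ku-u)=0.$$

For large $k$, Lemma 2 gives $|r_kD_kN_ku-u|\le C|N_ku|$ for every $u$. Hence

$$\|r_kN_k-D_k^{-1}\|\le\frac{C\|D_k^{-1}\|}{r_k}\,\|r_kN_k\|. \tag{12}$$

The fraction tends to zero, so $r_kN_k$ is bounded, and then $r_kN_k\to D^{-1}$. By Lemma 1, $H_k\to I$ and $\lambda^k\to\lambda^*$. This proves the first assertion and (i).

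For (ii) we only have to identify the Hessian. When $\lambda>0$, the function in braces in (10) is convex in $x$, so its minimizers are the solutions of

$$\nabla f(x)+\sum_{i=1}^p\lambda_i\,h'(r_kg_i(x))\,\nabla g_i(x)=0.$$

By (8), $(x_k,\lambda^k)$ is a solution. For large $k$ the left side is continuously differentiable near this point, since $y^k\to0$. Its derivative in $\lambda$ is $A_k^TH_k$, and its derivative in $x$ is $K_k$ with

$$D_k=\operatorname{diag}(\lambda_i^kh''(y_i^k))\to2\Lambda(\lambda^*).$$

The implicit function theorem gives a continuously differentiable minimizer $x(\lambda)$, with Jacobian $-K_k^{-1}A_k^TH_k$ at $\lambda^k$. By stationarity, $\partial\varphi_k/\partial\lambda_i=h(r_kg_i(x(\lambda)))/r_k$. Differentiating once more gives $\nabla^2\varphi_k(\lambda^k)=-M_k(D_k)$, and the first assertion applies. ∎

Parts (i) and (ii) differ because [10, (37)], which is presented there as the Hessian, omits a minus sign and has $h'$ where $h''$ belongs. For example, if $f(x)=x^2/2-x$ and $g_1(x)=x$, then at $\lambda=1$ the Hessian is $-1/(1+2r)$, while the printed formula gives $1/(1+r)$.

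Part (i) of the last theorem is [10, Theorem 5], with a quadratic remainder. Part (ii) is the superlinear convergence argued informally there. Below, $h(y^k)$ denotes the vector with components $h(y_i^k)$.

**Theorem 3.** Assume (a)–(c). There is a constant $c$ such that, for large $k$, the multipliers of the binding constraints satisfy

(i) $\ \big|\lambda^{k+1}-\lambda^k-2\Lambda(\lambda^k)h(y^k)\big|\le c\,|y^k|^2$,

(ii) $\ |\lambda^{k+1}-\lambda^*|\le\dfrac{c}{r_k}\,|\lambda^k-\lambda^*|$.

**Proof:** By Lemma 1,

$$\lambda_i^{k+1}-\lambda_i^k=\lambda_i^k\big(h'(y_i^k)-1\big)=\big(2\lambda_i^*+o(1)\big)\,y_i^k. \tag{13}$$

Part (i) follows from the first equality, because $h'(y)-1-2h(y)=(1-y)e^y-1=O(y^2)$ near $0$.

For (ii), put $v=x_k-x^*$ and $w=\lambda^{k+1}-\lambda^*$. Let $\bar A$ and $\bar B$ be the averages of $A$ and $B$ over the segment from $(x^*,\lambda^*)$ to $(x_k,\lambda^{k+1})$. They tend to $A(x^*)$ and $B(x^*,\lambda^*)$, and $\bar B$ is positive semidefinite. The map $\nabla f(x)+A(x)^T\lambda$ vanishes at both ends of the segment, and $g(x^*)=0$. Integrating the derivatives of this map and of $g$ along the segment gives

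$$\bar Bv+\bar A^Tw=0,\qquad \bar Av=g(x_k)=y^k/r_k.$$

Lemma 2 and (13) now give, for some constant $C_1$,

$$|w|\le\frac{C}{r_k}|y^k|\le\frac{C_1}{r_k}|\lambda^{k+1}-\lambda^k|\le\frac{C_1}{r_k}\big(|w|+|\lambda^k-\lambda^*|\big).$$

Once $r_k\ge2C_1$, this yields $|w|\le(2C_1/r_k)\,|\lambda^k-\lambda^*|$. ∎

The last step, absorbing $|w|$ into the left side, is familiar from the analysis of the proximal point method (compare [12]).

## Conclusion

Murphy's convergence theorem reduces to inequality (7). Under (a)–(c), his rate theory reduces to implication (9). Applied at the iterate, it gives the matrix limit. Applied along the segment from the solution to the iterate, it gives superlinear convergence of the binding multipliers, with no second-order sufficient condition.

His Newton interpretation also survives the correction to the Hessian. When $K_k$ is nonsingular, $\nabla\varphi_k(\lambda^k)=h(y^k)/r_k$, so by Theorem 2(ii) the Newton step for $\varphi_k$ is $(2\Lambda(\lambda^*)+o(1))\,h(y^k)$. By Theorem 3(i), the algorithm takes this step up to an error $o(|y^k|)$.
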